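\documentclass{amsart}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\newcommand{\F}{\mathbb F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}

\title[Modular sums of frame matroids]{Modular Sums of Frame Matroids and Their Duals Have Polynomial Extension Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Regular matroids are sums of graphic matroids, their duals and copies of $R_{10}$. Aprile and Fiorini proved that their independence polytopes have extension complexity $O(n^6)$, where $n$ is the number of elements, and Aprile lowered this to $O(rn)$ for rank $r$. We prove a polynomial bound for a much larger class. Graphic matroids may be replaced by all matroids represented over a fixed finite field by a matrix with at most two nonzero entries per column outside $d$ rows, and sums may be taken along modular lines and projective subspaces of bounded size. The bound is $O(n^{6d+5})$. It applies to signed-graphic matroids, even-cycle matroids, and binary matroids with no $M(K_{3,3})$ minor. For regular matroids of branch-width $w$, we also sharpen $O(rn)$ to $O(wn\log(2+r/w))$.
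\end{abstract}

\maketitle

\section{Introduction}

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of facets of a polytope that can be mapped affinely onto $P$. For a matroid $M$ with ground set $E(M)$, the \emph{independence polytope} is
\[
P(M):=\operatorname{conv}\{\chi^I \mid I\subseteq E(M)\text{ independent}\}.
\]
The base polytope is a face of $P(M)$, so all upper bounds below hold for it as well. We write $n$ for the number of elements of $M$ and $r$ for its rank, and follow the terminology of Oxley~\cite{Oxley}.

Rothvoss~\cite{Rothvoss} showed that $\xc(P(M))$ can be exponential in $n$. Polynomial bounds are known for graphic and cographic matroids, by Wong~\cite{Wong} and Martin~\cite{Martin}, and for sparsity and count matroids~\cite{Iwata,CKWW}. Aprile and Fiorini~\cite{AF} used Seymour's decomposition theorem to prove that $\xc(P(M))=O(n^6)$ for every regular matroid $M$. The best bound to date is $O(rn)$, due to Aprile~\cite{Aprile}. For complete graphs it is tight up to a polylogarithmic factor, by a result of Pelleriti and Pokutta~\cite{PP}. Our main result weakens the hypothesis of regularity. It allows more building blocks and more ways of gluing them.

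Call a matroid \emph{$d$-frame over $\F$} if it is represented over the field $\F$ by a matrix in which, outside $d$ fixed \emph{dense} rows, every column has at most two nonzero entries. For $d=0$ these are the frame matroids of gain graphs over $\F^\times$, that is, the restrictions of Dowling geometries up to loops and parallel elements~\cite{Zaslavsky}. Over $\F_2$ one gets the graphic matroids, and over $\F_3$ the signed-graphic matroids. Even-cycle matroids are $1$-frame over $\F_2$. Frame matroids and their duals take the place of graphic and cographic matroids in the structure theory announced by Geelen, Gerards and Whittle~\cite{GGW}.

Fix integers $d\ge0$, $k\ge1$ and $q\ge2$. A matroid $N$ is \emph{basic} if it has at most $k$ elements, or if $N$ or its dual $N^*$ is $d$-frame over a field of order at most $q$. A \emph{modular $k$-decomposition} builds a matroid from \emph{parts}, each of which is attached to an earlier part, its \emph{parent}, along a set of at most $k$ elements. This set can be empty, a point, a line that is modular in the new part, or a projective subspace. The precise definition is in Section~\ref{sec:decomp}.

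\begin{theorem}[main theorem]\label{thm:main}
There is a constant $c=c(d,k)$ with the following property. If a matroid $M$ on $n$ elements has a modular $k$-decomposition into basic parts, then
\[
\xc(P(M))\le q^{c}\, n^{6d+5}.
\]
\end{theorem}

Different parts may use different fields, so $M$ need not be representable. We know of no earlier polynomial bound even for a single signed-graphic or even-cycle part. For binary matroids, the theorem has the following consequences.

\begin{corollary}\label{cor:binary}
Let $M$ be a binary matroid on $n$ elements.
\begin{enumerate}[(i)]
\item If $M$ is obtained from binary basic matroids by $1$-, $2$- and $3$-sums, then $\xc(P(M))=O(n^{6d+5})$ for fixed $d,k,q$.
\item If $M$ has no $M(K_{3,3})$ minor, then $\xc(P(M))=O(n^{11})$.
\end{enumerate}
\end{corollary}

Regular matroids fall under (i) with $d=0$, $k=10$ and $q=2$. Thus the main theorem of~\cite{AF} is a special case.

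The proof of Theorem~\ref{thm:main} assigns one nonnegative matrix to each part $N$. The \emph{cells} of $N$ are its one-element subsets and the sets along which its children are attached. A family of sets is \emph{skew} if the rank of its union is the sum of the ranks of its members. A \emph{packing} is a skew family $\Y$ of pairwise disjoint sets, each contained in a cell. The \emph{packing matrix} $A(N)$ has a row for each flat $F$ of $N$, a column for each packing $\Y$, and entries
\[
A(N)_{F,\Y}:=\rk(F)-\sum_{Y\in\Y}\rk(F\cap Y)\ \ge 0.
\]
We write $\rk_+$ for nonnegative rank. The first lemma says that gluing costs only a constant factor, whatever the parts are.

\begin{lemma}\label{lem:sum}
If a loopless matroid $M$ has a modular $k$-decomposition with parts $N_1,\dots,N_s$, then
\[
\xc(P(M))\le n+4^k\sum_{i=1}^s\rk_+(A(N_i)).
\]
\end{lemma}

The second lemma is where most of the work lies.

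\begin{lemma}\label{lem:part}
There is a constant $c_1=c_1(d,k)$ such that $\rk_+(A(N))\le q^{c_1}\nu^{6d+5}$ for every basic part $N$ with $\nu$ cells, each of size at most $k$.
\end{lemma}

For regular matroids the packing matrices have much smaller factorizations. This gives our second theorem.

\begin{theorem}\label{thm:regular}
If $M$ is a regular matroid of branch-width at most $w$, where $w\ge1$, then
\[
\xc(P(M))=O\big(wn\log(2+r/w)\big).
\]
If $M$ is regular and has no $M(K_t)$ or $M^*(K_t)$ minor, for a fixed $t$, then $\xc(P(M))=O(n\sqrt r)$.
\end{theorem}

One can always take $w\le r+1$. Hence the first bound implies the $O(rn)$ bound of~\cite{Aprile}, and it is asymptotically smaller whenever $w=o(r)$.

Several ideas come from earlier work. Aprile and Fiorini~\cite{AF} describe one side of a $3$-sum by the part of the triangle that it spans, and treat all triangles of a part at once. Aprile~\cite[Lemma~10]{Aprile} showed that a tree of binary $3$-sums costs only a constant factor. Lemma~\ref{lem:sum} is an analogue of his result for modular sums, with a different proof. Orienting a forest towards a vertex of the flat is Martin's idea~\cite{Martin}, in the form given by Faenza, Fiorini, Grappe and Tiwary~\cite{FFGT}. Separators were applied to spanning tree polytopes in~\cite{AFHJW}, and Theorem~\ref{thm:regular} carries that method over to regular matroids. The main new step is Lemma~\ref{lem:local}, which finds a structure of bounded tree-width inside each column of the matrix to be factorized.

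Section~\ref{sec:decomp} defines the decompositions. Section~\ref{sec:main} derives Theorem~\ref{thm:main} and Corollary~\ref{cor:binary} from the two lemmas. We prove Lemma~\ref{lem:sum} in Section~\ref{sec:sum}, and Lemma~\ref{lem:part} in Sections~\ref{sec:frame} and~\ref{sec:dual}. Section~\ref{sec:regular} treats regular matroids, and Section~\ref{sec:discussion} lists some remaining questions. One routine proof is deferred to the appendix.

\section{Decompositions}\label{sec:decomp}

\subsection{Modular decompositions}
Let $E_1,\dots,E_s$ be sets whose union is $E(M)$. Put $E_{<i}:=E_1\cup\dots\cup E_{i-1}$, $X_i:=E_i\cap E_{<i}$ and $N_i:=M|E_i$. In particular, $X_1=\emptyset$. These sets form a \emph{modular $k$-decomposition} with \emph{parts} $N_1,\dots,N_s$ if the following hold for every $i\ge2$.
\begin{enumerate}[(D1)]
\item $|X_i|\le k$, and $X_i\subseteq E_{p(i)}$ for a specified index $p(i)<i$, the \emph{parent} of $i$.
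\item $\rk(E_{<i}\cup E_i)=\rk(E_{<i})+\rk(E_i)-\rk(X_i)$.
\item $\rk(H\cup H')+\rk(H\cap H')=\rk(H)+\rk(H')$ for all flats $H$ of $N_i$ and $H'$ of $M|X_i$.
\end{enumerate}
Each step is a generalized parallel connection in the sense of Brylawski~\cite{Brylawski}. The equation in (D3) always holds when $\rk(H')\le1$. So (D3) is automatic if $\rk(X_i)\le1$, and for $\rk(X_i)=2$ it says that the line $X_i$ is modular in $N_i$. It also holds if $X_i$ consists of all points of a subspace in some representation of $N_i$, because then the spans of $H$ and $H'$ meet in the span of $H\cap H'$. Triangles of binary matroids are of this kind.

\begin{lemma}\label{lem:rank}
Every flat $F$ of $M$ satisfies $\rk(F)=\sum_{i=1}^s\big(\rk(F\cap E_i)-\rk(F\cap X_i)\big)$.
\end{lemma}

\begin{proof}
Fix $i\ge2$, let $H:=F\cap E_i$, and put $\delta(Z):=\rk(H\cup Z)-\rk(Z)$. By submodularity, $\delta$ is nonincreasing. By (D2), the sets $E_i\setminus X_i$ and $E_{<i}\setminus X_i$ are skew in $M/X_i$, so $\delta(E_{<i})=\delta(X_i)$. By (D3), $\delta(X_i)=\rk(H)-\rk(F\cap X_i)=\delta(F\cap X_i)$. Since $F\cap X_i\subseteq F\cap E_{<i}\subseteq E_{<i}$, the number $\delta(F\cap E_{<i})$ has the same value. Now sum over $i$.
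\end{proof}

We will use two simple facts. First, deleting elements does not increase $\xc(P(M))$, and $\xc(P(M))$ exceeds the corresponding number for the simplification of $M$ by at most $n$. Second, minors of basic matroids are basic. To contract a nonzero column of a $d$-frame matrix, pivot on a non-dense row if possible and on a dense row otherwise.

\subsection{Sums of binary matroids}
Let $M_1,M_2$ be binary matroids whose common elements form a set $T$ that is empty, a single non-loop, or a triangle of both. Represent them in two binary spaces that meet exactly in the span of $T$, take the union, and delete $T$. The result is the \emph{$1$-}, \emph{$2$-} or \emph{$3$-sum} of $M_1$ and $M_2$. We use the nondegeneracy conventions of~\cite{Seymour}. In particular, each summand has at least $1$, $3$ or $7$ elements, respectively. A matroid is \emph{internally $4$-connected} if it is $3$-connected and has no $3$-separation with at least four elements on each side.

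\begin{theorem}[Seymour~\cite{Seymour}]\label{thm:seymour}
A binary matroid that is not internally $4$-connected is a $1$-, $2$- or $3$-sum of two matroids isomorphic to proper minors of it. An internally $4$-connected regular matroid is graphic, cographic, or isomorphic to the ten-element matroid $R_{10}$.
\end{theorem}

\begin{theorem}[Mayhew, Royle and Whittle~\cite{MRW}]\label{thm:mrw}
An internally $4$-connected binary matroid with no $M(K_{3,3})$ minor is cographic, a single-element extension of a cographic matroid, or one of eighteen sporadic matroids.
\end{theorem}

The next lemma turns iterated sums into a modular decomposition. It is proved in the appendix.

\begin{lemma}\label{lem:tree}
Let $M$ be a binary matroid on $n$ elements obtained from $M_1,\dots,M_s$ by $1$-, $2$- and $3$-sums. Then $s=O(n)$, and the simplification of $M$ is a restriction of a simple matroid with $O(n)$ elements that has a modular $3$-decomposition into the simplifications of $M_1,\dots,M_s$. Each $X_i$ is empty, a single element, or a triangle.
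\end{lemma}

\section{Proof of main theorem}\label{sec:main}

We assume Lemmas~\ref{lem:sum} and~\ref{lem:part} for now.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Delete all loops. A part with $i\ge2$ and $E_i=X_i$ can be discarded, after passing its children to its parent. So we may assume $s-1\le n$. Let $\nu_i$ be the number of cells of $N_i$. The sets $E_i\setminus X_i$ partition $E(M)$, so $\sum_i\nu_i\le n+(k+1)(s-1)\le(k+2)n$. The two lemmas give
\[
\xc(P(M))\le n+4^kq^{c_1}\sum_i\nu_i^{6d+5}\le n+4^kq^{c_1}\big((k+2)n\big)^{6d+5}.
\]
As $q\ge2$, the constants can be absorbed into a power of $q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Part (i) follows from Lemma~\ref{lem:tree} and Theorem~\ref{thm:main}. For (ii), Theorem~\ref{thm:seymour} shows that $M$ is obtained by sums from the matroids listed in Theorem~\ref{thm:mrw}. Suppose that $N$ is binary and $N\backslash e$ is cographic, so that $N^*/e$ is graphic. If $e$ is a loop of $N^*$, then $N^*$ is graphic. Otherwise, represent $N^*$ with $e$ as the first unit vector. The other rows represent $N^*/e$, and can be replaced by the incidence matrix of a graph with the same row space. In both cases $N^*$ is $1$-frame over $\F_2$. Apply (i) with $d=1$, $q=2$ and $k$ large enough to cover the sporadic matroids.
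\end{proof}

\section{Formulations for modular sums}\label{sec:sum}

By Edmonds~\cite{Edmonds}, $P(M)$ is described by $x\ge0$ and the inequalities $x(F)\le\rk(F)$ for the flats $F$. Yannakakis' theorem~\cite{Yannakakis} therefore bounds $\xc(P(M))$ by $n$ plus the nonnegative rank of the matrix
\[
\big(\rk(F)-|F\cap I|\big)_{F\text{ flat},\ I\text{ independent}}.
\]
We split this matrix into one summand for each part.

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $I$ be independent. For $i=s,s-1,\dots,1$ define
\[
\Y_i:=\big\{\{e\}\mid e\in I\cap(E_i\setminus X_i)\big\}\cup\{Y_j\mid p(j)=i\},
\qquad
Y_i:=X_i\cap\cl\Big(\bigcup\Y_i\Big).
\]
Let $I_i$ be the union of the sets $I\cap(E_j\setminus X_j)$ over all descendants $j$ of $i$, including $i$. By induction, $Y_i\subseteq\cl(I_i)$. So the members of $\Y_i$ lie in the closures of pairwise disjoint subsets of $I$. Hence they are skew, and they are disjoint because $M$ is loopless. That is, $\Y_i$ is a packing of $N_i$.

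Let $F$ be a flat. By Lemma~\ref{lem:rank}, and since $Y_1=\emptyset$, we have $\rk(F)-|F\cap I|=\sum_i\sigma_i(F,I)$, where
\[
\sigma_i(F,I):=\rk(F\cap E_i)-\rk(F\cap X_i)+\rk(F\cap Y_i)-\sum_{Y\in\Y_i}\rk(F\cap Y).
\]
Fix $i$. Group the rows of $\sigma_i$ by $F\cap X_i$ and the columns by $Y_i$. This cuts $\sigma_i$ into at most $4^k$ submatrices. For each of them, fix a set $Q$ that extends a basis of $F\cap Y_i$ to a basis of $F\cap X_i$. Let $H:=E_i\cap\cl(\bigcup\Y_i)$. Since $H\cap F\cap X_i=F\cap Y_i$, condition (D3) gives
\[
\rk(H\cup Q)-\rk(H)=\rk(H\cup(F\cap X_i))-\rk(H)=\rk(F\cap X_i)-\rk(F\cap Y_i)=|Q|.
\]
(For $i=1$ this is trivial.) So adding the singletons of $Q$ to $\Y_i$ gives a packing $\Y_i'$. As $Q\subseteq F$, we get $\sigma_i(F,I)=A(N_i)_{F\cap E_i,\Y_i'}$. Within the submatrix, $\Y_i'$ depends only on $I$. Hence each submatrix has nonnegative rank at most $\rk_+(A(N_i))$.
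\end{proof}

\section{Small factorizations for the parts: the frame case}\label{sec:frame}

\subsection{Preliminaries}
To be able to dualize later, we work with a larger matrix than $A(N)$. Let $N$ be a matroid on $E$ with $\nu$ cells of size at most $k$, among them all singletons. A \emph{relative packing} is a pair $(I,\Y)$, where $I$ is independent and $\Y$ is a family of pairwise disjoint subsets of $E\setminus I$ that is skew in $N/I$, each member lying in a cell. Its \emph{load} on a set $F\subseteq E$ is
\[
L(F):=|F\cap I|+\sum_{Y\in\Y}\rk_{N/I}(F\cap Y).
\]
The union of $F\cap I$ with bases of the sets $F\cap Y$ in $N/I$ is independent in $N$. Therefore
\begin{equation}\label{eq:load}
L(F)\le\rk_N(F).
\end{equation}
Let $A'(N)$ be the matrix with a row for every subset $F\subseteq E$, a column for every relative packing, and entries $\rk_N(F)-L(F)$. Taking $I=\emptyset$ shows that it contains $A(N)$. This section proves the following.

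\begin{proposition}\label{prop:frame}
If $N$ is $d$-frame over a field of order at most $q$, then $\rk_+(A'(N))\le q^{c_2}\nu^{6d+5}$, where $c_2=c_2(d,k)$.
\end{proposition}

We bound a nonnegative rank by writing the entries as $\sum_\rho\alpha_\rho(\text{row})\,\beta_\rho(\text{column})$ with nonnegative factors, and counting the indices $\rho$. We call these indices \emph{records}. We write $[\,\cdot\,]$ for the indicator of a statement. The next lemma is the standard junction tree argument; see for instance~\cite{WJ}.

\begin{lemma}\label{lem:junction}
Consider finitely many variables with finite domains, and a tree-decomposition of the set of variables. Let $\Phi$ be a sum of functions, each depending only on the variables of one bag. If $\Phi\ge0$ everywhere, then $\Phi$ is a sum of nonnegative functions of this kind.
\end{lemma}

\begin{proof}
This is clear for one bag. Otherwise take a leaf bag, and let $\psi$ be the sum of its functions. Let $\mu$ be the minimum of $\psi$ over the variables that occur in no other bag. Then $\psi-\mu\ge0$, and $\mu$ depends only on the neighboring bag. The function $\Phi-\psi+\mu$ is the minimum of $\Phi$ over the same variables, so it is nonnegative. Remove the leaf and apply induction.
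\end{proof}

\subsection{Local certificates}
Let $(f_e)_{e\in E}$ be vectors in $\F^V$ with at most two nonzero entries each, and let $\bar N$ be their matroid. We call the members of $V$ \emph{vertices}, and the vertices in the support of $f_e$ the \emph{ends} of $e$. For $X\subseteq E$, let $V(X)$ be the set of ends of elements of $X$. We assume $V=V(E)$.

Let $\Lambda$ be a finite set containing a symbol $\bot$. For a \emph{labeling} $\ell:V\to\Lambda$, put $S(\ell):=\{u\mid\ell(u)\ne\bot\}$. A \emph{rule} assigns a set $F(\ell)\subseteq E$ to each labeling, subject to two conditions: whether $e\in F(\ell)$ depends only on the labels of the ends of $e$, and $V(F(\ell))\subseteq S(\ell)$. A function of $\ell$ is \emph{$j$-local} if it depends only on the labels on $V(X)$, for some union $X$ of at most $j$ cells.

\begin{lemma}\label{lem:local}
Fix a rule, a relative packing $(I,\Y)$ of $\bar N$ with load $L$, and a number $\gamma$. Consider the labelings that take prescribed values on a set $R$ of at most $h$ vertices. If
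\[
|S(\ell)|-L(F(\ell))-\gamma
\]
is nonnegative on all these labelings, then on them it is a sum of nonnegative $(2h+2)$-local functions.
\end{lemma}

\begin{proof}
Splitting each $Y\in\Y$ into its connected components in $\bar N/I$ and discarding loops does not change $L$. So we assume that each $Y$ is connected and loopless in $\bar N/I$.

\medskip\noindent\emph{Components.}
The elements of $I$ with two ends form a graph on $V$. A component $K$ of this graph has a spanning tree. The vectors of this tree span a hyperplane of $\F^K$ whose normal $y_K$ has no zero entry, since a zero would propagate along the tree. By independence, either $|K|-1$ or $|K|$ elements of $I$ have their ends in $K$. Call $K$ \emph{open} in the first case and \emph{full} in the second.

The vectors $y_K$ for open $K$, extended by zeros, form a basis of the space orthogonal to $\{f_e\mid e\in I\}$. Hence $\bar N/I$ is represented by the vectors $f'_e:=(y_K\cdot f_e)_{K\text{ open}}$, which again have at most two nonzero entries. For $Y\in\Y$, let $\K(Y)$ be the set of open components that meet $V(Y)$. If $e\in Y$ has an end in an open component $K$, then $y_K\cdot f_e\ne0$. Indeed, otherwise $e$ would have two ends in $K$ and be a loop of $\bar N/I$. So $\K(Y)$ is the union of the supports of the vectors $f'_e$ with $e\in Y$.

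Choose a basis of each $Y$ in $\bar N/I$. The vectors $f'_e$ of all these bases are independent, so some set of coordinates gives a nonsingular square matrix. Laplace expansion yields pairwise disjoint sets $\K_0(Y)\subseteq\K(Y)$ such that the span of $\{f'_e\mid e\in Y\}$ projects bijectively onto $\F^{\K_0(Y)}$. We say that $Y$ \emph{owns} the components in $\K_0(Y)$.

Since $Y$ is connected, its vectors $f'_e$ with two nonzero entries form a connected graph on $\K(Y)$. Thus $\rk_{\bar N/I}(Y)\ge|\K(Y)|-1$, and at most one member of $\K(Y)$ is not owned by $Y$. If there is one, call it the \emph{head} of $Y$. In that case $Y$ spans a hyperplane of $\F^{\K(Y)}$ whose normal has no zero entry, so every $f'_e$ with $e\in Y$ has exactly two nonzero entries. We conclude:
\begin{enumerate}[(a)]
\item if $Y$ has a head, then $V(Y)$ lies in the union of the head and the components owned by $Y$;
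\item otherwise, $V(Y)$ lies in the union of the full components and the components owned by $Y$.
\end{enumerate}

\medskip\noindent\emph{Blocks.}
Each $Y\in\Y$, together with the components it owns, forms a \emph{block}. Each remaining component is a block by itself. For a block $b$, let $V_b$ be its vertex set, $I_b$ the set of elements of $I$ with ends in $V_b$, and $Y_b$ its member of $\Y$, with $Y_b:=\emptyset$ if there is none. Then $|S(\ell)|-L(F(\ell))=\sum_b\Phi_b(\ell)$, where
\[
\Phi_b(\ell):=|S(\ell)\cap V_b|-|F(\ell)\cap I_b|-\rk_{\bar N/I}(F(\ell)\cap Y_b).
\]

We claim that each $\Phi_b$ is a sum of nonnegative $2$-local functions. Fix $Y'\subseteq Y_b$, and choose a basis $J$ of $Y_b$ in $\bar N/I$ that contains a basis of $Y'$. The vectors $f_e$ with $e\in I_b\cup J$ remain independent when restricted to $V_b$. Indeed, in a vanishing combination, the vectors $y_K$ of the owned components force the coefficients on $J$ to be zero, and $I_b$ is independent. A nonzero term of a maximal minor gives an injection $e\mapsto u(e)$ from $I_b\cup J$ to $V_b$, where $u(e)$ is an end of $e$. Let $U$ be the set of vertices of $V_b$ not in its image. Whenever $F(\ell)\cap Y_b=Y'$, we have
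\[
\Phi_b(\ell)=\sum_{e\in I_b\cup J}\big([u(e)\in S(\ell)]-[e\in F(\ell)]\big)+\sum_{u\in U}[u\in S(\ell)].
\]
Each summand is nonnegative and $1$-local. Multiplying by $[F(\ell)\cap Y_b=Y']$ and summing over $Y'$ proves the claim.

\medskip\noindent\emph{The core.}
If $Y_b$ has a head, call the block containing it the \emph{successor} of $b$. From each block that meets $R$, follow successors, and stop when there is no successor or the successor has already occurred on this walk. This gives at most $h$ paths of blocks. A block is \emph{final} if it is the last block of one of these paths. The \emph{core} $\mathcal C$ consists of the blocks on the paths and all full components. Its vertex set $V_{\mathcal C}$ contains $R$. By (a) and (b), the function $\Phi_{\mathcal C}:=\sum_{b\in\mathcal C}\Phi_b$ depends only on the labels on $V_{\mathcal C}$.

Given $\ell$, let $\ell'$ agree with $\ell$ on $V_{\mathcal C}$ and equal $\bot$ elsewhere. For $b\notin\mathcal C$, we have $\Phi_b(\ell')\le0$ by the definition of $\Phi_b$. So the hypothesis, applied to $\ell'$, gives $\Phi_{\mathcal C}(\ell)=\Phi_{\mathcal C}(\ell')\ge\gamma$. By the claim, it remains to decompose the nonnegative function $\Phi_{\mathcal C}-\gamma$.

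\medskip\noindent\emph{A tree-decomposition of the core.}
Make each non-final block on the paths a child of its successor. A walk that reaches a cycle of successors stops on that cycle, so every such cycle in the core contains a final block. Hence we obtain a rooted forest on $\mathcal C$. Each block has at most $h$ children, at most one from each path. Full components are isolated in this forest.

Let $V^\circ$ be the union of the sets $V(Y_b)$ over the final blocks $b$. For each $b\in\mathcal C$, choose a spanning tree of each of its components. Take a tree-decomposition of $V_b$ whose bags are the single vertices and the edges of these trees. If $b$ is a full component, add $V^\circ$ and the ends of the one remaining element of $I_b$ to all its bags. Otherwise, add to all its bags the set
\[
V^\circ\cup V(Y_b)\cup\bigcup_{b'\text{ child of }b}V(Y_{b'}).
\]
Link these tree-decompositions along the forest, and then arbitrarily into a single tree.

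The result is a tree-decomposition of $V_{\mathcal C}$. The vertices of $V^\circ$ lie in all bags. Suppose that a vertex $u\in V_b\setminus V^\circ$ lies in a bag of another block. By (a), that block is a child or the parent of $b$, and $u$ lies in all bags of both blocks. So the bags containing $u$ form a subtree.

Write $|S(\ell)\cap V_b|$ and $|F(\ell)\cap I_b|$ as sums of indicators. Then each term of $\Phi_{\mathcal C}$ depends on a single bag. Each bag is covered by the ends of at most $2h+2$ cells: $h$ for $V^\circ$, $h$ for the children, one for $Y_b$ or the remaining element, and one for the original bag. Apply Lemma~\ref{lem:junction}, treating the labels on $R$ as constants.
\end{proof}

\subsection{The factorization}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
Represent $N$ by vectors $a_e=(f_e,g_e)\in\F^V\times\F^d$, with $f_e$ and $\bar N$ as above. For $X\subseteq E$, write $\langle a(X)\rangle$ and $\langle f(X)\rangle$ for the corresponding spans. All choices below are made by fixed tie-breaking rules.

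The entry in row $F$ exceeds the entry in row $\cl(F)$ by $L(\cl(F))-L(F)$. This is a sum of nonnegative terms, one for each $e\in I$ and each $Y\in\Y$. Each term is determined by the column and a record $(X,F\cap X,\cl(F)\cap X)$, where $X$ is a cell. At the cost of $4^k\nu$ records, we may thus assume that $F$ is a flat of $N$.

\medskip\noindent\emph{Preparing the column.}
Let $(I,\Y)$ be a relative packing of $N$ with load $L$. The natural map
\[
(\F^V\times\F^d)/\langle a(I)\rangle\longrightarrow\F^V/\langle f(I)\rangle
\]
has a kernel of dimension at most $d$. The members of $\Y$ span independent subspaces of its domain. Let $\Y_0\subseteq\Y$ be a maximal subfamily on whose span the map is injective. Each $Y\in\Y\setminus\Y_0$ gives a kernel vector in the span of $\Y_0\cup\{Y\}$ with a nonzero $Y$-component. These vectors are independent, so $|\Y\setminus\Y_0|\le d$.

For each $Y\in\Y\setminus\Y_0$, choose a basis of $Y$ in $N/I$ that contains a basis of $F\cap Y$. Let $J$ be the union of these bases. Then $(I\cup J,\Y_0)$ is a relative packing of $N$, and its load $L'$ satisfies $L'(F)=L(F)$.

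Let $I_0$ consist of a basis of $I$ in $\bar N$ and a basis of $J$ in $\bar N/(I\cup\bigcup\Y_0)$. Put $I_1:=(I\cup J)\setminus I_0$. By these choices, the four matroids $N/(I\cup J)$, $N/I$, $\bar N/I$ and $\bar N/I_0$ agree on $\bigcup\Y_0$. So $(I_0,\Y_0)$ is a relative packing of $\bar N$, and its load $\bar L$ satisfies
\begin{equation}\label{eq:loads}
L'(Z)=|Z\cap I_1|+\bar L(Z)\qquad\text{for all }Z\subseteq E.
\end{equation}
The ranks of $I\cup J\cup\bigcup\Y_0$ in $N$ and in $\bar N$ differ by $|I_1|$. Hence $|I_1|\le d$, and $R_0:=V(I_1)$ has at most $2d$ vertices.

\medskip\noindent\emph{Preparing the row.}
Let $W:=\{g\in\F^d\mid(0,g)\in\langle a(F)\rangle\}$. Choose a linear map $\varphi:\F^V\to\F^d$ such that $(x,\varphi(x))\in\langle a(F)\rangle$ for all $x\in\langle f(F)\rangle$, and let $\varphi_u$ be its value on the unit vector of $u$.

The elements of $F$ with two ends form a graph on $V(F)$. Let $S_1,S_2,\dots$ be the vertex sets of its components, and let $F_i$ be the set of elements of $F$ with an end in $S_i$. There are two cases. If $\langle f(F_i)\rangle=\F^{S_i}$, put $\pi_i:=0$ and $\varepsilon_i:=0$. Otherwise $\langle f(F_i)\rangle$ is a hyperplane of $\F^{S_i}$ whose normal $\pi_i$ has no zero entry, and we put $\varepsilon_i:=1$. Then
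\begin{equation}\label{eq:rankF}
\rk_N(F)=\dim W+\sum_i(|S_i|-\varepsilon_i).
\end{equation}
Since $F$ is a flat, an element $e$ with all ends in $S_i$ belongs to $F$ if and only if $\pi_i\cdot f_e=0$ and $g_e-\varphi(f_e)\in W$.

Divide the components into groups. Group $0$ contains those that meet $R_0$, and may be empty. Each other component is a group by itself. Choose a vertex $v_i\in S_i$, taken from $R_0$ if possible. For a group $t\ne0$ consisting of $S_i$, let $R_t:=\{v_i\}$. For every group $t$, let $\varepsilon(t)$ be the sum of the $\varepsilon_i$ over its components.

For group $t$ we use the label set $\{\bot\}\cup(R_t\times\F\times\F^d)$. Define the labeling $\ell_t$ by $\ell_t(u):=(v_i,\pi_i(u),\varphi_u)$ if $u$ lies in a component $S_i$ of the group, and $\ell_t(u):=\bot$ otherwise. For an arbitrary labeling $\ell$, write $\ell(u)=(\iota(u),\pi(u),\psi(u))$ for $u\in S(\ell)$. Our rule puts $e$ in $F(\ell)$ if the ends of $e$ lie in $S(\ell)$, have the same value of $\iota$, and satisfy
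\[
\sum_u f_e(u)\,\pi(u)=0,\qquad g_e-\sum_u f_e(u)\,\psi(u)\in W,
\]
where $u$ runs over the ends of $e$. Thus $F(\ell_t)$ consists of the sets $F_i$ of group $t$ and the elements of $F$ without ends.

\medskip\noindent\emph{Applying Lemma~\ref{lem:local}.}
Let $\ell$ be any labeling that agrees with $\ell_t$ on $R_t$. The vectors $f_e$ with $e\in F(\ell)$ lie in the direct sum of the spaces
\[
\{x\in\F^{\iota^{-1}(v)}\mid\pi\cdot x=0\},\qquad v\in R_t.
\]
If $v=v_i$ and $\varepsilon_i=1$, then $\iota(v)=v$ and $\pi(v)\ne0$, so the corresponding space has codimension one. Moreover, $a_e$ is a linear function of $f_e$ modulo $\{0\}\times W$ for $e\in F(\ell)$. Hence
\begin{equation}\label{eq:relaxed}
\rk_{\bar N}(F(\ell))\le|S(\ell)|-\varepsilon(t),\qquad
\rk_N(F(\ell))\le|S(\ell)|-\varepsilon(t)+\dim W.
\end{equation}
Put $\gamma_0:=\varepsilon(0)+|F\cap I_1|-\dim W$, and $\gamma_t:=\varepsilon(t)$ for $t\ne0$. We claim that
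\[
\Psi_t(\ell):=|S(\ell)|-\bar L(F(\ell))-\gamma_t\ \ge0.
\]
For $t\ne0$, use \eqref{eq:load} for $\bar L$ and the first inequality in \eqref{eq:relaxed}. For $t=0$, all ends of $I_1$ lie in $R_0$, so $F(\ell)\cap I_1=F(\ell_0)\cap I_1=F\cap I_1$. Now use \eqref{eq:loads}, then \eqref{eq:load} for $L'$, and then the second inequality in \eqref{eq:relaxed}.

By Lemma~\ref{lem:local}, $\Psi_0$ is a sum of nonnegative $(4d+2)$-local functions, and every other $\Psi_t$ is a sum of nonnegative $4$-local functions. Each element of $F\cap I_0$ lies in exactly one $F(\ell_t)$. So \eqref{eq:loads} and \eqref{eq:rankF} give
\begin{equation}\label{eq:identity}
\rk_N(F)-L(F)=\sum_t\Psi_t(\ell_t)+\sum_{Y\in\Y_0}\Big(\sum_t\rk_{\bar N/I_0}(F(\ell_t)\cap Y)-\r k_{\bar N/I_0}(F\cap Y)\Big).
\end{equation}
The terms of the last sum are nonnegative, because rank is subadditive.

\medskip\noindent\emph{Counting records.}
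Expand each $\Psi_t$ in \eqref{eq:identity} into its local functions. The record of a resulting term starts with
\begin{itemize}
\item at most $d$ cells containing the members of $\Y\setminus\Y_0$, and their intersections with $F$;
\item the set $I_1$ and the subspace $W$.
\end{itemize}
Depending on the term, it ends with one of the following:
\begin{itemize}
\item at most $4d+2$ cells, and the values of $\ell_0$ on their ends and on $R_0$;
\item for some $t\ne0$, the vertex of $R_t$, at most four cells, and the values of $\ell_t$ on their ends and on $R_t$;
\item a cell $X$, and the partition of $\{e\in F\cap X\mid f_e\ne0\}$ induced by the groups.
\end{itemize}

The labelings $\ell_t$ are determined by $F$ and $I_1$. So whether $F$ agrees with a record $\rho$ depends only on $F$ and $\rho$. Let $\alpha_\rho(F)$ be the indicator of this event. In the other direction, the column and $\rho$ determine $\Y_0$, $J$, $I_0$, the rule, and the number $\gamma_t$ where relevant. Hence they determine the local functions and the values of all terms with record $\rho$. Let $\beta_\rho$ be the sum of these values, or $0$ if the column does not produce $\rho$ with any row. Then \eqref{eq:identity} equals $\sum_\rho\alpha_\rho\beta_\rho$.

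We have $|V|\le2\nu$. So the cells, elements and vertices in a record can be chosen in $O(\nu^{6d+2}+\nu^{2d+5})$ ways, for fixed $d$ and $k$. The rest of the record consists of a bounded number of bits and field elements. This proves the proposition.
\end{proof}

\section{Small factorizations for the parts: the dual case}\label{sec:dual}

A packing of $N$ gives a relative packing of $N^*$. Here $N^*$ has the same cells as $N$.

\begin{lemma}\label{lem:dual}
Let $\Y$ be a packing of $N$, let $J$ be a basis of $N/\bigcup\Y$, and let $I:=E\setminus(J\cup\bigcup\Y)$. Then $(I,\Y)$ is a relative packing of $N^*$, with $(N^*/I)|Y=(N|Y)^*$ for all $Y\in\Y$, and
\[
A(N)_{F,\Y}=|F\cap J|+A'(N^*)_{E\setminus F,\,(I,\Y)}.
\]
In particular, $\rk_+(A(N))\le|E|+\rk_+(A'(N^*))$.
\end{lemma}

\begin{proof}
The set $E\setminus I$ spans $N$, so $I$ is independent in $N^*$. The matroid $N\backslash I$ is the direct sum of the matroids $N|Y$ and the coloops $J$. Hence $N^*/I$ is the direct sum of the matroids $(N|Y)^*$ and the loops $J$. The formula for the dual rank gives
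\begin{align*}
\rk_{N^*}(E\setminus F)&=|E\setminus F|+\rk_N(F)-\rk_N(E),\\
\rk_{N^*/I}(Y\setminus F)&=|Y\setminus F|+\rk_N(F\cap Y)-\rk_N(Y).
\end{align*}
Since $\rk_N(E)=|J|+\sum_Y\rk_N(Y)$, the entry of $A'(N^*)$ equals $A(N)_{F,\Y}+|J\setminus F|-|J|$. Finally, $|F\cap J|=\sum_e[e\in F][e\in J]$ needs $|E|$ records.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:part}]
If $|E(N)|\le k$, then $A(N)$ has at most $2^k$ rows. If $N$ is $d$-frame, apply Proposition~\ref{prop:frame}. If $N^*$ is $d$-frame, apply it to $N^*$ and use Lemma~\ref{lem:dual}.
\end{proof}

\section{Regular matroids of small branch-width}\label{sec:regular}

An \emph{elimination forest} of a graph $G$ is a rooted forest on $V(G)$ in which one end of each edge of $G$ is an ancestor of the other. We count a vertex as its own ancestor, and the \emph{depth} is the largest number of ancestors of a vertex. Every nonempty set $S$ that induces a connected subgraph has a \emph{top} vertex, which is an ancestor of all of $S$.

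\begin{lemma}\label{lem:depth}
Let $N$ be an internally $4$-connected matroid with at least $11$ elements, whose $\nu$ cells are singletons and triangles. Suppose that $N=M(G)$ or $N=M^*(G)$, where $G$ is connected and has an elimination forest of depth $h$. Then $\rk_+(A(N))=O(h\nu)$.
\end{lemma}

\begin{proof}
The graph $G$ is simple and $3$-connected. Splitting a two-element member of a packing $\Y$ into singletons does not change the column. So we assume that all members are singletons or triangles.

Suppose first that $N=M(G)$. The row of a flat is the sum of the rows of its connected components in $G$. So it suffices to treat flats $E(G[S])$ with $G[S]$ connected. Let $v$ be the top of $S$. Since $\Y$ is skew, the incidence graph between $V(G)$ and $\Y$ is a forest. Root one of its components at $v$, and the others at vertices that form a set $U$. Let $C(Y)$ be the set of children of $Y\in\Y$, which is $V(Y)$ minus one vertex. The entry equals
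\[
\sum_{Y\in\Y}\Big(|S\cap C(Y)|-\max\{0,|S\cap V(Y)|-1\}\Big)+\sum_{u\in U}[u\in S].
\]
All terms are nonnegative. Their records are $(v,Y,S\cap V(Y))$ and $(v,u)$. A term vanishes unless $v$ is an ancestor of a vertex of $Y$, or of $u$, respectively. So $O(h\nu)$ records suffice.

Now let $N=M^*(G)$. A triangle $T$ of $N$ is a bond of $G$. Let $D_1,D_2$ be the edge sets of its two sides, with $|D_1|\ge|D_2|$, so that $|D_1|\ge4$. The sets $D_1$ and $D_2\cup T$ have at most three vertices in common. Internal $4$-connectivity forces $D_2=\emptyset$. Thus $T$ is the star of a vertex of degree $3$. As in~\cite{AF}, these vertices will play the role of leaves.

Let $V^*$ be the set of centers of the triangles in $\Y$. It is a stable set, because these triangles are disjoint. Take $I$ and $J$ from Lemma~\ref{lem:dual}. The forest $I$ avoids $V^*$ and has $|V(G)|-|V^*|-1$ edges, so it is a spanning tree of $G-V^*$. A singleton in $\Y$ is a loop of $N^*/I$, and a triangle in $\Y$ has rank one and no loops there. Hence Lemma~\ref{lem:dual} gives
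\[
A(N)_{F,\Y}=|F\cap J|+\sum_{(S,D)}\big(|S\setminus V^*|-1-|D\cap I|\big),
\]
where $(S,D)$ runs over the components of $(V(G),E\setminus F)$ with at least one edge.

Fix $(S,D)$, and let $v$ be the top of $S$. If $v$ has degree $3$, let $v'$ be a neighbor of $v$ in $S$. Otherwise let $v':=v$. Root $I$ at $v$ if $v\notin V^*$, and at $v'$ otherwise. The root lies in $S\setminus V^*$. For a non-root vertex $u$ of $I$, let $e_u$ be the edge to its parent. The summand of $(S,D)$ equals $\sum_u[u\in S,\ e_u\notin D]$. The records are the tuples $(v,v',u,e_u)$ in which $v$ is an ancestor of $u$. There are at most $6h|E|$ of them, and $|F\cap J|$ needs $|E|$ more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
By Theorem~\ref{thm:seymour}, $M$ is obtained by sums from internally $4$-connected minors of $M$. Apply Lemmas~\ref{lem:tree} and~\ref{lem:sum}. There are $O(n)$ parts, with $O(n)$ cells in total. A part with at most $10$ elements contributes $O(1)$. Every other part $N$ is $M(G)$ or $M^*(G)$ for a simple $3$-connected graph $G$. As $G$ has minimum degree at least $3$, we have $|V(G)|\le2\rk(N)\le2r$ in both cases. By Lemma~\ref{lem:depth}, it remains to find a shallow elimination forest of $G$.

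Branch-width is invariant under duality and does not increase under taking minors. A graph with a cycle of length at least $2$ has the same branch-width as its cycle matroid~\cite{HM,MT}. So $G$ has branch-width at most $w$, and therefore tree-width less than $2w$~\cite{RS}. Consequently, every subgraph of $G$ has a set of at most $2w$ vertices whose removal leaves components of at most half its order. Place such a set on a path at the top of the forest, and recurse on the components until they have at most $2w$ vertices. The depth is $O(w\log(2+r/w))$.

Under the second hypothesis, $G$ has no $K_t$ minor. Its subgraphs on $m$ vertices then have balanced separators of size $O(\sqrt m)$~\cite{AST}, and the same recursion gives depth $O(\sqrt r)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The bound in Theorem~\ref{thm:main} is polynomial in $q$, so it also applies to some integer matrices. Let $B$ have at most two nonzero entries in each column, or at most two in each row, and let all its subdeterminants be at most $\Delta\ge1$ in absolute value. The matroid of $[\,I\ B\,]$ does not change modulo a prime in $(\Delta,2\Delta]$, and it or its dual is $0$-frame. Its independence polytope therefore has extension complexity $O(\Delta^{c}n^5)$, for an absolute constant $c$.

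We have not optimized the exponent $6d+5$. On regular matroids it is weaker than Theorem~\ref{thm:regular}, and that theorem does not improve on~\cite{Aprile} when the branch-width is proportional to the rank. We do not know whether the exponent has to grow with $d$.

The structure theory in~\cite{GGW} involves general low-rank perturbations of frame matrices, whereas our proof handles only added rows. It also needs (D3), which fails for sums along $M(K_4)$. In particular, we do not settle whether all near-regular matroids, all dyadic matroids, or all matroids of integer matrices with bounded subdeterminants have polynomial extension complexity.

\appendix

\section{Proof missing from Section~\ref{sec:decomp}}

Lemma~\ref{lem:tree} is a variant of the decomposition trees used in~\cite{AF}. We keep the shared elements, and we allow the triangles of a part to overlap.

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
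A \emph{model} of $M$ is a tree with a set $E_p$ of nonzero binary vectors at each node $p$, such that:
\begin{enumerate}[(a)]
\item $M$ is represented by vectors from $\{0\}\cup\bigcup_pE_p$, with repetitions allowed;
\item for each edge $pp'$, the spans of the vectors on its two sides meet in a space of dimension at most $2$, all of whose nonzero vectors lie in $E_p\cap E_{p'}$.
\end{enumerate}
We construct by induction a model whose sets $E_p$ represent the simplifications of $M_1,\dots,M_s$. For $s=1$ take a single node. Otherwise, $M$ is a sum of $M'$ and $M''$ along a set $T$, and both summands have models.

We claim that in each of the two models, some $E_p$ contains the vectors of $T$. This is clear if $|T|\le1$, so let $T$ be a triangle. For each edge of the tree, one side contains two vectors of $T$ and thus spans the third. By (b), that side contains all three. Orient the edge towards such a side, and let $p$ be a sink. A vector of $T$ that lies at another node lies on both sides of an edge at $p$, and so belongs to $E_p$ by (b). This proves the claim.

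Place the two models in spaces that meet exactly in the span of $T$, and join the two nodes containing $T$ by an edge. Then (a) holds, and (b) holds for the new edge. For an old edge, the other model is added to a side that already contains $T$. The intersection of the two spans therefore does not change.

Now root the tree and number the nodes so that parents precede their children. By (b), $X_i$ is the set of all nonzero vectors in the intersection of the spans of $E_i$ and $E_{<i}$, and it lies in $E_{p(i)}$. This gives (D1)--(D3) with $k=3$ for the matroid on $\bigcup_pE_p$.

It remains to count. If the summands have $n'$ and $n''$ elements, then $n',n''<n$ and $n'+n''\le n+6$. By induction, $s\le2^{n-1}\le32$ for $1\le n\le6$, and $s\le64(n-6)$ for $n\ge7$. The total number of vectors is at most $n+6(s-1)=O(n)$.
\end{proof}

\end{document}
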